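\documentclass[a4paper,10pt]{ieeeconf}
\usepackage{times,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cKi}{\mathcal{K}_\infty}
\newcommand{\cKL}{\mathcal{KL}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\code}[1]{\langle #1\rangle}

\title{\LARGE \bf Limits of stage cost design for polynomial systems\\ in infinite horizon discrete-time optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform asymptotic controllability with vanishing controls guarantees a positive definite stage cost with finite infinite horizon cost. We ask whether, for polynomial systems, such a cost can be taken from a fixed catalog, whether it can be computed, and whether uniformity is needed. Throughout, stage costs are bounded below by a class $\cK$ function of the state norm. For scalar systems, power laws suffice. With two states and one input, every countable catalog fails for some member of a one-parameter family of uniformly controllable systems. For one such planar system with rational coefficients, every stage cost with a computable lower bound fails, and uniform controllability of planar single-input systems is undecidable. Finally, we construct a polynomial system with three states and one input in which every state can be steered to the origin with vanishing controls, but no stage cost at all gives finite cost from every state.
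\end{abstract}

\section{INTRODUCTION}
In model predictive control (MPC) and related methods, the stage cost is chosen by the designer. It should at least penalize deviations from the target and leave the infinite horizon cost finite. For stabilizable linear systems, a quadratic cost does this. For nonlinear systems, Gr\"une and Pannek \cite[Section~4.1]{GP} obtain such a cost from a uniform controllability estimate by means of Sontag's $\cKL$-Lemma \cite{Sontag}. Fiedler and Trimpe \cite{FT} weakened the hypotheses and proved a converse. As open directions, they name numerical algorithms for the construction and stage costs with prescribed growth rates.

This construction starts from a $\cKL$ estimate, whereas a designer starts from a model. For polynomial models one might hope that power laws always work. Indeed, the known failure of quadratic costs in MPC of nonholonomic systems \cite{MW} is repaired by adjusting exponents \cite{CGW,Kre}. We confirm this hope for uniformly controllable scalar systems (Proposition~\ref{prop.scalar}). Our main results show that it fails in the next dimension. They concern polynomial systems with one unconstrained input, and stage costs $\ell(x,u)\ge q(|x|)$ with $q\in\cK$.
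\begin{enumerate}
\item \emph{No growth rate suffices.} There is a one-parameter family of uniformly controllable planar systems such that any countable set of stage costs fails for some member. The cost is then infinite from every initial state outside a line (Theorem~\ref{thm.growth}).
\item \emph{No algorithm suffices.} For one uniformly controllable planar system with rational coefficients, the same failure occurs for every computable $q$. Uniform controllability of rational planar systems is undecidable (Theorem~\ref{thm.comp}).
\item \emph{Uniformity cannot be dropped.} In dimension three, every state may be controllable to the origin with vanishing controls although no stage cost gives finite cost from every state. This pointwise controllability lies outside the arithmetical hierarchy (Theorem~\ref{thm.nonuniform}).
\end{enumerate}

The closest earlier results we know are of two kinds. First, asymptotically stable planar polynomial vector fields need not have polynomial, analytic or semialgebraic Lyapunov functions \cite{AE,LF,Planar}. These examples exclude particular classes of functions, while ours exclude all computable rates of convergence, or any prescribed rate. Second, stability problems are undecidable for discontinuous piecewise affine maps in dimension two \cite{B1}, for continuous ones in dimension three \cite{B2}, for linear MPC with three states and six inputs \cite{Lof}, and for polynomial vector fields in higher dimensions \cite{Korda,SLL}. Our reduction, for controllability, uses a single polynomial map with two states and one input.

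We borrow three classical ideas: storing a tape in the digits of a real number \cite{Moore,KCG}, using a real coefficient as an oracle \cite{SS}, and deriving slow convergence from an enumeration of the halting set \cite{Specker}. The new ingredient is a mechanism that forces every convergent trajectory of a planar system to carry out a prescribed computation, although the input is free and the system remains controllable from every state.

\textbf{Outline} Section~\ref{sec.pre} fixes notation. Section~\ref{sec.con} recalls the controllability notions and treats scalar systems. Section~\ref{sec.main} contains the planar construction, which is applied to stage costs in Section~\ref{sec.costs} and to nonuniform controllability in Section~\ref{sec.non}. Section~\ref{sec.end} lists remaining questions.

\section{PRELIMINARIES}\label{sec.pre}
We study systems
\begin{equation}\label{eq.sys}
x_+=f(x,u),\qquad x\in\R^n,\ u\in\R^m,
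\end{equation}
with continuous $f$, and write $\phi(t;x,u)$ for the trajectory from $x$ under the input sequence $u$. States and inputs are measured by the Euclidean norm $|\cdot|$. The classes $\cK$, $\cKi$ and $\cKL$ are as in \cite{FT,Kellett}. For a stage cost $\ell\ge0$ and $N\le\infty$, let
\[
J_N(x,u\mid\ell)=\sum_{t=0}^{N-1}\ell(\phi(t;x,u),u(t)).
\]

\begin{definition}
A function $q\in\cK$ is \emph{summable at $x$} if $\sum_{t\ge0}q(|\phi(t;x,u)|)<\infty$ for some input sequence $u$.
\end{definition}

Such a trajectory tends to $0$. If $q$ is not summable at $x$, then $J_\infty(x,u\mid\ell)=\infty$ for all $u$ and all stage costs bounded below by $q(|\cdot|)$, whatever control or interaction terms they contain.

Computability of real functions is meant in the usual sense \cite{Wei}. Computable functions are continuous, and they are closed, effectively, under composition and under minimization over compact rational boxes. If a computable real number is positive, this can be verified in finite time. We also need two normal forms from \cite{Rogers}.

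\begin{lemma}\label{lem.logic}
\begin{enumerate}
\item For every $\Pi^0_3$ set $S\subseteq\mathbb N$ there are uniformly computably enumerable sets $W_{a,e}$ such that $a\in S$ if and only if $W_{a,e}$ is finite for all $e\ge1$.
\item For every $\Pi^1_1$ set $S\subseteq\mathbb N$ there are uniformly computable trees $\mathcal T_a$ of finite sequences of natural numbers such that $a\in S$ if and only if $\mathcal T_a$ has no infinite path.
\end{enumerate}
\end{lemma}

A $\Pi^0_3$-hard problem is undecidable even with an oracle for the halting problem. A $\Pi^1_1$-hard problem belongs to no level of the arithmetical hierarchy.

\section{CONTROLLABILITY CONDITIONS AND SCALAR SYSTEMS}\label{sec.con}
The first two notions below are those of \cite{FT}, taken on the whole state space.

\begin{definition}
System \eqref{eq.sys} is
\begin{enumerate}
\item \emph{uniformly asymptotically controllable with uniformly vanishing controls} (\textbf{UACwUVC}) if there is $\beta\in\cKL$ such that every $x$ has an input sequence $u$ with
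\[
|\phi(t;x,u)|+|u(t)|\le\beta(|x|,t)\quad\forall t\ge0;
\]
\item \emph{uniformly cost controllable} (\textbf{UCC}) w.r.t.\ $\ell$ if there is $\bar\alpha\in\cKi$ such that every $x$ has an input sequence $u$ with $J_\infty(x,u\mid\ell)\le\bar\alpha(|x|)$;
\item \emph{pointwise controllable} if every $x$ has an input sequence $u$ with $\phi(t;x,u)\to0$ and $u(t)\to0$.
\end{enumerate}
\end{definition}

By \cite[Proposition~1 and Theorem~1]{FT}, a UACwUVC system is UCC w.r.t.\ $q(|x|)+r(|u|)$ for some $q,r\in\cKi$. We verify UACwUVC by a standard compactness argument.

\begin{lemma}\label{lem.compact}
System \eqref{eq.sys} is UACwUVC if $f(0,0)=0$ and
\begin{itemize}
\item[(a)] every state can be steered arbitrarily close to $0$;
\item[(b)] for every $\epsilon>0$ there is $\delta>0$ such that every state with $|x|\le\delta$ can be steered arbitrarily close to $0$ with all states and inputs of norm less than $\epsilon$.
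\end{itemize}
\end{lemma}

\begin{proof}
Choose strictly decreasing $\delta_j>0$, $j\in\mathbb Z$, with $\delta_j\to\infty$ as $j\to-\infty$, such that (b) holds with $\epsilon=2^{-j}$ and $\delta=\delta_j$ for $j\ge1$. By continuity and compactness, finitely many nonempty finite input sequences suffice to steer every point with $|x|\le\delta_j$ to a point of norm less than $\delta_{j+1}$, respecting the bound $2^{-j}$ if $j\ge1$.

For $\delta_{j+1}<|x|\le\delta_j$, concatenate such sequences for $j,j+1,\dots$. For $x=0$, use the zero input. The supremum of $|\phi(t';x,u)|+|u(t')|$ over $|x|\le r$ and $t'\ge t$ is then finite and monotone in $r$ and in $t$. It tends to $0$ as $t\to\infty$, and also as $r\to0$. Every such function has a $\cKL$ majorant \cite{Kellett}.
\end{proof}

\begin{remark}
The bounded energy condition of \cite[Definition~1]{FT} on $\R^n$ implies the hypotheses of the lemma. Its equivalence with UACwUVC, conjectured in \cite[Remark~3]{FT}, therefore holds in the present setting.
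\end{remark}

In dimension one, stage cost design reduces to the choice of an exponent.

\begin{proposition}\label{prop.scalar}
Let $n=1$ and let $f$ be a real polynomial. If \eqref{eq.sys} is UACwUVC, then it is UCC w.r.t.\ $|x|^p+|u|^p$ for all sufficiently large $p$.
\end{proposition}

\begin{proof}
\textbf{Step 1} Note that $f(0,0)=0$. Call a sign $\varsigma\in\{1,-1\}$ \emph{contracting} if $0$ lies in the closure of
\[
S_\varsigma=\{(x,v)\in\R\times\R^{2m}\mid 0\le\varsigma\phi(2;x,v)<\varsigma x\}.
\]
In this case, the curve selection lemma \cite[Proposition~8.1.13]{BCR} gives an analytic curve $(x(\tau),v(\tau))$ that passes through $0$ at $\tau=0$ and lies in $S_\varsigma$ for small $\tau>0$. Along it, the decrease $|x|-|\phi(2;x,v)|$ is at least $\tau^a$ for some $a$ and all small $\tau>0$, while the cost of the two steps is $O(\tau^p)$. For $p>a$, telescoping gives total cost at most $|x|$ from every small $x$ of sign $\varsigma$.

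\textbf{Step 2} Suppose $\varsigma$ is not contracting. For some $\epsilon>0$, the function $f$ has no zero in the connected set $\{0<\varsigma x<\epsilon,\ |u|<\epsilon\}$, since a zero gives a point $(x,u,0)\in S_\varsigma$. So $f$ has a constant sign $\pi(\varsigma)$ there.

We claim that $\pi(\varsigma)$ is contracting. Otherwise the whole $\pi$-orbit of $\varsigma$ is noncontracting, and it contains a sign $\varsigma'=\pi(\pi(\varsigma'))$. Take the trajectory provided by UACwUVC from a small state of sign $\varsigma'$. Its states at even times have sign $\varsigma'$ and tend to $0$, so they decrease in modulus infinitely often. As the inputs also tend to $0$, the sign $\varsigma'$ is contracting, a contradiction.

\textbf{Step 3} For small $x\ne0$, either $x$ or $f(x,0)$ thus has a contracting sign, and the cost obtained from Step 1 tends to $0$ with $x$. By UACwUVC, bounded sets can be steered into this neighborhood in bounded time and at bounded cost. Hence the cost has a $\cKi$ bound.
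\end{proof}

\section{PLANAR SYSTEMS WITH PRESCRIBED OVERSHOOTS}\label{sec.main}
A \emph{printing machine} $\cM$ is a Turing machine that runs forever and has a read-only tape containing an infinite bit sequence $b=(b_1,b_2,\dots)$. In any step it may \emph{print} a positive integer, namely the current number of marks on a designated, initially blank work tape. Let $\mu_b(L)$ be the number printed in step $L$, and let $\mu_b(L)=L$ if nothing is printed. Then $1\le\mu_b(L)\le L$, and $\mu_b(L)$ depends only on $b_1,\dots,b_L$. Moreover, $\mu_b(L)\to\infty$ if and only if no number is printed infinitely often. We call $L$ \emph{quiet} for $b$ if $b_t=0$ for $L<t\le2^L$.

The next theorem turns printed numbers into overshoots that no convergent trajectory can avoid.

\begin{theorem}\label{thm.real}
From a printing machine $\cM$ one can compute an integer $B\ge50$ and a polynomial $F$ with rational coefficients such that the systems
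\begin{equation}\label{eq.planar}
\Sigma_\theta:\quad s_+=s\,F(s^2,\theta s^2,w,u),\qquad w_+=u,
\end{equation}
with state $(s,w)\in\R^2$, input $u\in\R$ and parameter $\theta\in[0,1]$ have the following properties. Put
\[
\theta(b)=8\big(1-2^{-\sum_{j\ge1}b_jB^{-j}}\big)\in[0,1].
\]
\begin{enumerate}
\item $\Sigma_\theta$ is UACwUVC if $\theta$ is not of the form $\theta(b)$, and also if $\theta=\theta(b)$ and $\mu_b(L)\to\infty$.
\item Let $(s_t,w_t)$ be a trajectory of $\Sigma_{\theta(b)}$ that has $s_0\ne0$ and tends to $0$. Then there are pairwise distinct times $t_L$, one for each sufficiently large quiet $L$, with
\[
|w_{t_L}|\ge\varepsilon(\mu_b(L)),\quad\text{where }\varepsilon(e)=2^{-B^e}.
\]
\end{enumerate}
\end{theorem}

We call $\lambda=s^2$ the \emph{level}. The idea is as follows. Certain inputs, called moves, leave the level unchanged. A tiny decrease is available at the end of suitable sequences of moves, and any significant deviation raises the level by more than this decrease. At the levels $2^{-B^L}$, the base $B$ digits of $\log_2 w$ act as a queue of length $L$. There, the only useful sequence of moves simulates $\cM$ and dictates the size of the last input. Two auxiliary sequences provide passage at other levels and for other parameters.

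\begin{proof}
\textbf{Step 1 (A queue automaton)} Consider an automaton with finitely many \emph{modes}, including an initial mode $i_0$ and a halting mode, and with digits $0,\dots,A-1$, where $A\ge4$ is even. For each nonhalting mode $i$ and digit $d$ it has one transition $(i,d)\mapsto(i',d')$, with $d'$ an even digit. It starts with the word $0\cdots02$ of length $L$. In step $t$ it deletes the first digit $d$, changes to mode $i'$ and appends $d'+b_t$.

We can choose the automaton so that, for all large $L$ and all $b$, it halts after between $2L$ and $2^L$ steps, and its last $L$ values of $d'$ are $L-\mu_b(L)$ zeros followed by $\mu_b(L)$ twos.

To see this, regard the even part of a digit as a letter, with $2$ reserved as an end marker. A first pass through the word copies the letters. The parities are then $b_1,\dots,b_L$. A second pass records them in the letters, except for $b_L$, which is kept in the mode. Afterwards parities are ignored.

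One further pass can update each of the $L-1$ letters as a function of itself and its neighbors. The automaton first appends a marker, then appends each new letter one step late, and finally moves the marker from the front to the back. A pass thus simulates one step of a Turing machine confined to $L-1$ cells. With a sufficiently large alphabet, such a machine simulates $L$ steps of $\cM$ in time polynomial in $L$ and flags the last $\mu_b(L)-1$ cells. A final pass writes $2$ for the flagged cells and the marker, and $0$ for all other cells.

\textbf{Step 2 (Moves)} Add three modes $g,h_0,h_1$. Label all modes by distinct positive integers congruent to $1$ modulo $A$, giving the halting mode the label $1$. Let $I$ be the largest label, and fix an odd $B\ge10(A+I)$. At level $\lambda\in(0,1)$ write
\[
k=-\log_2\lambda,\qquad \code{i,y}=\lambda^i2^{-y}.
\]
The \emph{rule} $[i,d;i',d']$, with \emph{source} $i$, is the function
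\[
\psi(\lambda,w)=2^{-d'}\lambda^{i'-Bi-d}w^B .
\]
It acts by
\begin{equation}\label{eq.rule}
\code{i,y}\mapsto\code{i',By-dk+d'}.
\end{equation}
Call the integers $a$ with $|a|\le(B-1)/2$ \emph{balanced digits}. We use the following rules:
\begin{itemize}
\item $[i,d;i',d']$ for each transition of the automaton;
\item $[g,0;g,0]$;
\item $[h_0,0;h_0,-a]$ for $a\in\{0,1\}$, $[h_0,0;h_1,-a]$ for all other balanced digits $a$, and $[h_1,0;h_1,-a]$ for all balanced digits $a$.
\end{itemize}
There are also three \emph{starts}, which do not depend on $w$:
\begin{align*}
\psi&=\lambda^g/2=\code{g,1},\\
\psi&=\lambda^i(8-\theta)/32=\code{i,2+\vartheta},\quad i\in\{i_0,h_0\}.
\end{align*}
Here $\vartheta=-\log_2(1-\theta/8)\in[0,1/5]$, so $\theta=\theta(b)$ means $\vartheta=\sum_jb_jB^{-j}$. Rules and starts are called \emph{moves}. Let $R$ be their number.

For $\theta=\theta(b)$, let $\bar y_t$ be the number whose base $B$ expansion has the automaton's word after $t$ steps before the point, and $b_{t+1}b_{t+2}\cdots$ after it. Then
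\begin{equation}\label{eq.ideal}
\bar y_0=2+\vartheta,\qquad \bar y_{t+1}=B\bar y_t-dB^L+d',
\end{equation}
where $d,d'$ belong to the transition taken. All digits are less than $A$, so both $\bar y_t$ and $B\bar y_t-dB^L$ lie in $[0,B^L/10]$. The value $\bar y$ at the halting time satisfies
\begin{equation}\label{eq.output}
\begin{aligned}
\bar y&\ge2B^{\mu_b(L)-1},\\
\bar y&\le3B^{\mu_b(L)-1}\quad\text{if $L$ is quiet}.
\end{aligned}
\end{equation}
For the second bound, note that the bits $b_t$ added in the last $L$ steps vanish when $L$ is quiet.

\textbf{Step 3 (The polynomial)} Let $D=3B^2$ and
\[
\omega_1=\log_2(1+\lambda)/D,\qquad \omega_2=-\log_2(1-\lambda)/D.
\]
For $\lambda\le1/2$, both lie in $[\lambda/D,2\lambda/D]$. Define three \emph{exit intervals} of values of $w$ by
\begin{align}
\code{1,y}&:\ |y|<k/3,\label{eq.x1}\\
\code{g,y}&:\ k/B^2+\omega_2<y<k/B-\omega_1,\label{eq.x2}\\
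\code{h_1,y}&:\ |y-2k/B|<2/3.\label{eq.x3}
\end{align}
For small $\lambda$ they are nonempty, disjoint and contained in $(\lambda^{I+1/2},\lambda^{1/2})$. The $D$-th powers of their endpoints are the six polynomials
\begin{gather*}
\lambda^{D\pm B^2},\qquad 2^{\pm2B^2}\lambda^{Dh_1+6B},\\
\lambda^{Dg+3B}(1+\lambda),\qquad\lambda^{Dg+3}(1-\lambda).
\end{gather*}
Denote them by $\gamma_1,\dots,\gamma_6$ and put
\[
\Gamma(\lambda,w)=-\prod_{j=1}^6\big(w^D-\gamma_j(\lambda)\big).
\]
Since $D$ is odd, for small $\lambda>0$ we have $\Gamma(\lambda,w)>0$ exactly when $w$ lies in an exit interval. With $\kappa=BI+A$ and $C=2R(\kappa+I+4)+2I+6$, define
\begin{align*}
Q&=\prod_{\text{moves }\psi}\big(\lambda^\kappa(u-\psi(\lambda,w))\big)^2,\\
E&=(\lambda^2u+w^2)^2-\lambda^C\Gamma(\lambda,w),\\
P&=(1-u)\,E\,Q,\qquad F=1+P+P^2.
\end{align*}
These are polynomials in $(\lambda,\theta\lambda,w,u)$ with rational coefficients. The level obeys $\lambda_+=\lambda F^2$. We have $F\ge3/4$ everywhere, and $F<1$ exactly when $-1<P<0$. If $u=\psi(\lambda,w)$ for a move $\psi$, then $F=1$. Finally, there is a constant $M$ such that
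\begin{equation}\label{eq.gain}
P\ge-M\lambda^C\quad\text{whenever }\lambda,|w|,|u|\le1.
\end{equation}

\textbf{Step 4 (Laps)} A \emph{lap} at level $\lambda$ consists of a start, then rules leading to a point $w$ of an exit interval, and then the input $u=-w^2/\lambda^2$. A lap can be applied from any state of level $\lambda$, and the level is constant until its last step. In that step $E<0$, and $Q>0$ because $u<0<\psi(\lambda,w)$ for all moves. By \eqref{eq.gain}, the level decreases if $\lambda$ is small and $|u|\le1$.

Claim: under the hypotheses of item 1), every small level has a lap, and the largest modulus of its inputs tends to $0$ with $\lambda$.

Choose $j$ with $B^{j+1}<k\le B^{j+2}$. The start $\code{g,1}$ and $j$ rules lead to $\code{g,B^j}$. This point satisfies \eqref{eq.x2} unless $|k-B^L|\le\lambda$ for some $L\in\{j+1,j+2\}$. It remains to treat such $k$.

Suppose $\theta$ is not of the form $\theta(b)$. Expand $\vartheta=\sum_la_lB^{-l}$ in balanced digits. Some $a_{l_0}$ is not in $\{0,1\}$. For $L>l_0$, start at $\code{h_0,2+\vartheta}$ and apply the rules for $a_1,\dots,a_{L-1}$. They lead to $\code{h_1,y}$ with $|y-2B^{L-1}|\le1/2$, which satisfies \eqref{eq.x3}. In both laps described so far, all inputs have modulus at most $\lambda$.

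Suppose $\theta=\theta(b)$. Start at $\code{i_0,2+\vartheta}$ and apply the rules used by the automaton for this $L$. By \eqref{eq.rule} and \eqref{eq.ideal}, the resulting values satisfy
\[
|y_{t+1}-\bar y_{t+1}|\le B|y_t-\bar y_t|+A\lambda .
\]
Hence $|y_t-\bar y_t|\le\lambda B^{2^L}$, which tends to $0$ because $\lambda\le2^{1-B^L}$. The last point therefore satisfies \eqref{eq.x1}. All inputs are at most $2\lambda$, except the final one. By \eqref{eq.output}, its modulus is $2^{-2y}\le2^{-B^{\mu_b(L)-1}}$, which tends to $0$. This proves the claim.

\textbf{Step 5 (Proof of item 1)} We check Lemma~\ref{lem.compact}. If $s=0$, the input $0$ leads to the origin. If $s\neq0$, it suffices to reach arbitrarily small levels, since a start then gives $0<w\le\lambda$.

For $\lambda>0$, the polynomial $P$ has odd degree in $u$. So at every such state some input gives $P=-1/2$ and $F=3/4$. This proves (a).

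For (b), fix $\epsilon\in(0,1)$. By Step 4 there is $\lambda_\epsilon\in(0,\epsilon^2)$ such that every level in $(0,\lambda_\epsilon]$ has a lap that lowers the level and has inputs of modulus less than $\epsilon$. Take a state with $0<\lambda\le\lambda_\epsilon$ and $|w|<\epsilon$. Let $\lambda_*$ be the infimum of the levels reachable from it with $|s|,|w|,|u|<\epsilon$ throughout.

If $\lambda_*>0$, take such a lap at level $\lambda_*$. Apply the same moves, and the same formula for the last input, at a reachable level close to $\lambda_*$. By continuity, the bounds are respected and the resulting level is below $\lambda_*$, a contradiction. Thus $\lambda_*=0$, and (b) follows.

\textbf{Step 6 (Convergence requires approximate laps)} Take a trajectory as in item 2). Its levels $\lambda_t$ are positive because $F\ge3/4$, and its inputs are $u_t=w_{t+1}$. After discarding an initial segment, $|w_t|\le1/2$ and $\lambda_t$ is as small as needed below. Constants in $O(\cdot)$ depend only on the system.

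Call $t$ a \emph{gain time} if $P_t<0$. At other times the level does not decrease, so there are infinitely many gain times. At a gain time $E_t<0$. Hence $w_t$ lies in an exit interval, and
\begin{equation}\label{eq.jump}
\lambda_t^2w_{t+1}=-w_t^2+O(\lambda_t^{C/2}).
\end{equation}
As $w_t^2\ge\lambda_t^{2I+1}$ and $C>4I+2$, it follows that $w_{t+1}<0$.

Let $L$ be large, $k=B^L$ and $c=2^{-k}$. Let $T$ be the first gain time with $\lambda_{T+1}<c$, and let $T'$ be the preceding gain time. Then
\[
c\le\lambda_{T'+1}\le\dots\le\lambda_T<\tfrac{16}{9}c,
\]
and \eqref{eq.gain} improves the last bound to $\lambda_T=c(1+O(c^C))$. Consequently,
\begin{equation}\label{eq.small}
0\le P_t\le\lambda_T/c-1=O(c^C),\qquad T'<t<T.
\end{equation}

From now on $\code{i,y}$ refers to the level $c$. Say that $w$ is \emph{in mode $i$} if $w=\code{i,y}$ with $|y|<k/2$. The point $w_T$ satisfies one of \eqref{eq.x1}--\eqref{eq.x3} at level $c$, up to an error of at most $c^2$ in $y$. In particular, it is in mode $1$, $g$ or $h_1$.

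We argue backwards in time. Suppose that $w_{t+1}$ is in some mode, where $T'\le t<T$. Then $t>T'$, since $w_{T'+1}<0$. We have $u_t\ge c^{I+1}$, and hence $E_t\ge c^{2I+6}/2$. By \eqref{eq.small},
\[
\Big(c^\kappa\min_\psi|u_t-\psi(\lambda_t,w_t)|\Big)^{2R}\le Q_t=O\big(c^{2R(\kappa+I+4)}\big).
\]
So some move satisfies $|u_t-\psi(\lambda_t,w_t)|=O(c^{I+4})$, a relative error of $O(c^3)$. Replacing $\lambda_t$ by $c$ changes $\psi$ by a factor $1+O(c^C)$. Thus $\psi(c,w_t)>0$ and
\begin{equation}\label{eq.error}
|\log_2w_{t+1}-\log_2\psi(c,w_t)|\le c^2.
\end{equation}
If $\psi$ is a start, we stop. If it is a rule $[i,d;i',d']$, then $w_t>0$ because $B$ is odd. Write $w_t=\code{i,y}$ and $w_{t+1}=\code{i',y'}$. Since $w_{t+1}$ is in some mode, $|y'|\le Ik$. By \eqref{eq.rule} and \eqref{eq.error},
\[
|y|\le\big((I+A)k+B\big)/B<k/2 .
\]
So $w_t$ is in mode $i$, and the argument can be repeated.

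It must stop before reaching $T'$. We obtain a \emph{chain}, consisting of a start followed by rules and ending at $w_T$. Each move is executed with the accuracy \eqref{eq.error}, each point of the chain is in some mode, and each rule is applied to a point in its source mode.

\textbf{Step 7 (The chain follows the automaton)} After $j$ rules, the accumulated error in $y$ is at most $2B^jc^2$. As $L\to\infty$, this is $o(c)$, uniformly in $j\le2^L$. We examine the three starts.

\emph{Start $\code{g,1}$.} After $j\le L$ rules the point is $\code{g,B^j+o(c)}$. For $j=L$ it is in no mode, so the chain has $j<L$ rules and ends in mode $g$. Since $\omega_1,\omega_2\ge c/D$, condition \eqref{eq.x2} gives $B^{L-2}<B^j<B^{L-1}$. This is impossible.

\emph{Start $\code{h_0,2+\vartheta}$.} After $j\le L$ rules, with digits $a_1,\dots,a_j$, the point is $\code{h,y}$, where $h\in\{h_0,h_1\}$ and
\[
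y=B^j\Big(2+\vartheta-\sum_{l\le j}a_lB^{-l}\Big)+o(1)\in[B^j,3B^j].
\]
For $j=L$ it is in no mode, because labels differ by at least $4$. So the chain has $j<L$ rules, and it must end in mode $h_1$. Condition \eqref{eq.x3} forces $j=L-1$ and
\[
\Big|\sum_{l\le j}(b_l-a_l)B^{j-l}\Big|\le\frac23+\frac1{B-1}+o(1)<1.
\]
This integer is therefore zero. As $|b_l-a_l|<B$, we get $a_l=b_l\in\{0,1\}$ for all $l\le j$. But then the chain never leaves mode $h_0$, a contradiction.

\emph{Start $\code{i_0,2+\vartheta}$.} This is the only remaining case. Suppose the first $j$ rules are those of the automaton, and that it has not yet halted. The current point is $\code{i,\bar y_j+o(1)}$. It is in the automaton's mode $i\notin\{1,g,h_1\}$, so the chain continues with some rule $[i,\tilde d;i',d']$. Let $d$ be the true first digit of the word. The next point is
\[
\code{i'+d-\tilde d,\ B\bar y_j-dk+d'+o(1)}.
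\]
Its second entry has modulus less than $k/2$. Since the point is in some mode, $i'+d-\tilde d$ is a label. All labels are congruent modulo $A$ and $|d-\tilde d|<A$, so $\tilde d=d$.

By induction, the chain follows the automaton to mode $1$. It ends there, because no rule has source $1$. Thus $w_T=c\,2^{-\bar y+o(1)}$, and \eqref{eq.jump} gives $|w_{T+1}|\ge2^{-2\bar y-1}$ for large $L$. If $L$ is quiet, \eqref{eq.output} yields $2\bar y+1\le B^{\mu_b(L)}$. We set $t_L=T+1$. These times are distinct because $c\le\lambda_T<2c$.
\end{proof}

\section{OBSTRUCTIONS TO DERIVING STAGE COSTS}\label{sec.costs}
We first show that no growth rate can be prescribed in advance, even within one polynomial family.

\begin{theorem}\label{thm.growth}
There is a polynomial $F$ with rational coefficients for which the planar systems \eqref{eq.planar} have the following properties.
\begin{enumerate}
\item $\Sigma_\theta$ is UACwUVC for every $\theta\in[0,1]$.
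\item For every sequence $q_1,q_2,\ldots\in\cK$ there is $\theta\in[0,1]$ such that, for $\Sigma_\theta$, no $q_j$ is summable at any state with $s\ne0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cM$ scan $b$ from left to right. When it finds the $e$-th one, at position $\nu_e$, it prints $e$ exactly $\nu_e$ times and then resumes scanning. No number is printed infinitely often, whatever $b$ is. Theorem~\ref{thm.real} gives 1).

For 2), let $L_e$ be the last step in which $e$ is printed. It depends only on $\nu_1,\dots,\nu_e$. Choose $b$ recursively such that
\[
\nu_e\min_{j\le e}q_j(\varepsilon(e))\ge1,\qquad\nu_{e+1}>2^{L_e}.
\]
Every step $L$ in which $e$ is printed satisfies $\nu_e\le L\le L_e$, and is therefore quiet. Suppose that $q_j$ is summable at a state of $\Sigma_{\theta(b)}$ with $s\ne0$. The corresponding trajectory tends to $0$. By Theorem~\ref{thm.real}, its cost is at least $\sum_{e\ge e_0}\nu_eq_j(\varepsilon(e))=\infty$ for some $e_0$, a contradiction.
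\end{proof}

Each $\Sigma_\theta$ is UCC for some stage cost by \cite{FT}, but no countable set of stage costs covers the family. The proof uses a real parameter. For rational coefficients, the obstruction takes the following form.

\begin{theorem}\label{thm.comp}
\begin{enumerate}
\item There is a planar single-input polynomial system with rational coefficients that is UACwUVC and has the following property. If $q\in\cK$ is summable at some state with $s\ne0$, then the halting problem can be decided from any sequence of rationals $r_j$ with $0<r_j\le q(2^{-j})$. In particular, no computable $q\in\cK$ is summable at such a state.
\item For planar single-input polynomial systems with rational coefficients, deciding UACwUVC is $\Pi^0_3$-hard. So is deciding whether there are $q,r\in\cKi$ such that the system is UCC w.r.t.\ $q(|x|)+r(|u|)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use $b=(0,0,\dots)$. Then $\theta(b)=0$, the system $\Sigma_0$ has rational coefficients, and every $L$ is quiet.

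1) Let $\cM$ run all programs $e=1,2,\dots$ in an interleaved fashion. When it finds that program $e$ halts after $\nu_e$ steps, it prints $e$ exactly $\nu_e$ times. By Theorem~\ref{thm.real}, $\Sigma_0$ is UACwUVC. If $q$ is summable at a state with $s\neq0$, the same theorem gives an integer $K$ with
\[
\sum_{e\text{ halts}}\nu_e\,q(\varepsilon(e))\le K,
\]
since the finitely many excluded steps contribute a finite amount. Hence program $e$ halts if and only if it halts within $K/r_{B^e}$ steps. If $q$ were computable, a suitable sequence $r_j$ would be computable too.

2) Take $S$ and $W_{a,e}$ as in Lemma~\ref{lem.logic}. Given $a$, let $\cM$ enumerate all sets $W_{a,e}$ and print $e$ whenever a new element of $W_{a,e}$ appears. If $a\in S$, then $\Sigma_0$ is UACwUVC, and suitable $q,r$ exist by \cite{FT}. If $a\notin S$, some $e$ is printed infinitely often. A trajectory with $s_0\ne0$ that tends to $0$ would then satisfy $|w_t|\ge\varepsilon(e)$ infinitely often. So there is no such trajectory, and both properties fail.
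\end{proof}

Item 1) excludes all power laws, as well as flat functions such as $r\mapsto\exp(-1/r)$ and their iterates. Passing to a finite horizon or adding a terminal cost does not help.

\begin{corollary}\label{cor.mpc}
Consider the system of Theorem~\ref{thm.comp}, item 1). Let $N\ge1$, let $\mathbb U$ be a compact interval with rational endpoints, and let $\ell$ and $V_f$ be arbitrary computable functions. At each state $x$, apply the first entry of a minimizer of
\[
J_N(x,v\mid\ell)+V_f(\phi(N;x,v)),\qquad v\in\mathbb U^N.
\]
Then there is no $\beta\in\cKL$ such that $|x_t|\le\beta(|x_0|,t)$ holds for all $t$, all small $x_0$ and all choices of minimizers.
\end{corollary}

\begin{proof}
Suppose that such an estimate holds on a closed rational square $X_0$ centered at $0$. Let $X_t$ be the set of closed-loop states reached from $X_0$ at time $t$. Fix $\tau\ge1$ with $X_\tau\subseteq X_0$. Then $X_{t+\tau}\subseteq X_t$ for all $t$.

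For $x_0\in X_0$ and $v^0,\dots,v^{t-1}\in\mathbb U^N$, let $x_1,\dots,x_t$ be obtained by applying the first entries. Let $G$ be the sum of the optimality gaps of the $v^l$ at the $x_l$. For rational $\epsilon>0$, the inclusion $X_t\subseteq\{|x|<\epsilon\}$ holds if and only if the computable function $G+\max\{0,\epsilon-|x_t|\}$ has a positive minimum. If it holds, it can therefore be verified in finite time.

By searching for $\tau$ consecutive such inclusions, we compute $1\le t_0<t_1<\cdots$ with $X_t\subseteq\{|x|<2^{-j}\}$ for all $t\ge t_j$. Piecewise linear interpolation of $q(2^{-j})=2^{-j}/t_{j+1}$, extended linearly beyond $1$, gives a computable $q\in\cK$. It is summable at every point of $X_0$, contrary to Theorem~\ref{thm.comp}.
\end{proof}

\begin{remark}
A control Lyapunov function $V$ with inputs in $\mathbb U$ would give such an estimate for $N=1$, $\ell=0$ and $V_f=V$. For this planar system, the functions provided by the converse theorem of Kellett and Teel \cite{KT} are therefore not computable. The proof of the corollary also shows that a computable asymptotically stable map without inputs has a computable local rate of convergence. So both the input and, by Proposition~\ref{prop.scalar}, the second state are needed in Theorem~\ref{thm.comp}, item 1).
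\end{remark}

\section{A NONEXISTENCE RESULT}\label{sec.non}
The converse in \cite{FT} shows that uniform controllability is necessary for a uniform cost bound. It leaves open whether pointwise controllability suffices if the cost only has to be finite. For a single initial state it does, because every null sequence becomes summable after applying a suitable $\cKi$ function. We now show that one stage cost need not serve all states.

\begin{theorem}\label{thm.nonuniform}
\begin{enumerate}
\item There is a pointwise controllable polynomial system with rational coefficients, three states and one input, such that every $q\in\cK$ fails to be summable at some states arbitrarily close to $0$.
\item For polynomial systems with rational coefficients, three states and one input, deciding pointwise controllability is $\Pi^1_1$-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
For $F$ as in Theorem~\ref{thm.real}, consider
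\begin{equation}\label{eq.lift}
z_+=F(z_1^2+z_2^2,z_2^2,w,u)\,z,\qquad w_+=u,
\end{equation}
with $z\in\R^2$. Each plane $\{(s\cos\varphi,s\sin\varphi,w)\mid s,w\in\R\}$ is invariant and carries an isometric copy of $\Sigma_\theta$ with $\theta=\sin^2\varphi$. These planes cover $\R^3$, and every $\theta\in[0,1]$ occurs.

1) Take $F$ from Theorem~\ref{thm.growth}. All $\Sigma_\theta$ are UACwUVC, so \eqref{eq.lift} is pointwise controllable. For each $q\in\cK$ there is a plane in which $q$ is not summable at any state with $z\ne0$.

2) Take $S$ and $\mathcal T_a$ as in Lemma~\ref{lem.logic}. Given $a$, let $\cM$ scan $b$. On finding the $e$-th one, at position $\nu_e$, it tests whether $\mathcal T_a$ contains a sequence $(m_1,\dots,m_e)$ with $m_l\le\nu_l$ for all $l$. If so, it prints $1$ once. It then resumes scanning.

Suppose $\mathcal T_a$ has no infinite path. By K\"onig's lemma, $\cM$ prints only finitely often for every $b$. So all $\Sigma_\theta$ are UACwUVC, and \eqref{eq.lift} is pointwise controllable.

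Suppose $\mathcal T_a$ has an infinite path $(m_e)$. As in the proof of Theorem~\ref{thm.growth}, choose $\nu_e\ge m_e$ growing so fast that all printing steps are quiet. For this $b$, the number $1$ is printed infinitely often. By Theorem~\ref{thm.real}, no trajectory of $\Sigma_{\theta(b)}$ with $s_0\ne0$ tends to $0$. Hence \eqref{eq.lift} is not pointwise controllable.
\end{proof}

\begin{remark}
The system in item 1) satisfies condition (a) of Lemma~\ref{lem.compact}, and it satisfies (b) in each invariant plane. Only the uniformity of $\delta$ across the planes is missing.
\end{remark}

\section{CONCLUSION}\label{sec.end}
For uniformly controllable polynomial systems, a suitable stage cost can be taken to be a power law in dimension one. From dimension two on, even with a single input, it can in general neither be selected from a countable catalog nor be computed. In dimension three, pointwise controllability does not even guarantee its existence. A general design method therefore needs information beyond the model and the fact that it is controllable, such as the $\cKL$ estimate used in \cite{GP,FT} or the homogeneity used in \cite{CGW}.

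Our examples are worst cases of high degree, and the degree is not bounded in the hardness reductions. We have not determined what happens for planar systems of low degree, or whether the nonexistence in Theorem~\ref{thm.nonuniform} can occur with two states.

\end{document}
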